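\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\RM}{\mathcal{R}}
\newcommand{\VM}{\mathcal{V}}
\newcommand{\KM}{\mathcal{K}}
\newcommand{\HM}{\mathcal{H}}
\newcommand{\FM}{\mathcal{F}}
\newcommand{\EM}{\mathcal{E}}
\newcommand{\AM}{\mathcal{A}}
\newcommand{\OM}{\mathcal{O}}
\newcommand{\topk}{\mathsf{top}_k}
\newcommand{\LP}{\texttt{LocalPower}}
\newcommand{\LC}{\texttt{LocalCorrect}}

\title{Round-Optimal Distributed SVD via Corrected Local Matrices}
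\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many communication rounds a distributed rank-$k$ truncated SVD needs when one node's data resemble the whole dataset.
Let $\chi$ be that node's covariance error divided by the $k$-th eigengap.
The guarantee of Li, Wang, Chen and Zhang for \LP{} reaches accuracy $\epsilon$ with local updates only if $\chi=\OM(\epsilon)$.
We give an algorithm, \LC{}, that exchanges the same $d\times k$ messages and reaches every accuracy for every $\chi$.
It takes $\OM(\sqrt{\chi}\log(d/\epsilon))$ rounds when $\chi>1/5$, and $\OM(\log(1/\epsilon)/\log(1/\chi))$ rounds otherwise.
These bounds hide no logarithms and have no further dependence on $k$ or on the spectrum.
A square-root rate was previously established for $k=1$, up to polylogarithmic factors.
In high dimension, and outside a constant window of $\chi$, we prove matching lower bounds for algorithms that may run unlimited local iterations.
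\end{abstract}

\section{Introduction}

The truncated singular value decomposition (SVD) underlies principal component analysis and many other methods in machine learning.
Given $A=[a_1,\dots,a_n]^\top\in\RB^{n\times d}$, the task is to find the top-$k$ eigenspace of $M=\frac1nA^\top A$.
Write $\sigma_1\ge\dots\ge\sigma_d$ for the eigenvalues of $M$, and $\Delta=\sigma_k-\sigma_{k+1}$ for the eigengap.
When the rows of $A$ are spread over $m$ nodes, every multiplication by $M$ costs a round of communication.
To reach accuracy $\epsilon$, distributed power iteration spends $\OM(\frac{\sigma_k}{\Delta}\log\frac d\epsilon)$ rounds.

A node's own covariance matrix is often close to $M$, so local computation should be able to replace some of these rounds.
Let $\chi$ denote the local covariance error divided by $\Delta$.
Li, Wang, Chen and Zhang~\cite{li2021} introduced \LP{}, which runs $p$ local power iterations per round, and their main theorem saves a factor of $p$.
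For $p\ge2$, its hypothesis forces $\chi=\OM(\epsilon/\kappa)$, where $\kappa$ is the condition number of $M$.
In that regime the top-$k$ eigenspace of a single node is already $\OM(\epsilon)$-accurate, by the Davis--Kahan theorem.

The strongest guarantees we know of use the local matrix to precondition shift-and-invert iterations.
Garber, Shamir and Srebro~\cite{garber2017} need $\widetilde\OM(1+\sqrt\chi)$ rounds for $k=1$.
Chen, Lee, Li and Yang~\cite{chen2022} treat $k>1$ for small $\chi$ by extracting one eigenvector at a time.
The obvious block version has a weakness: a positive definite shifted system needs a shift above $\sigma_1$, and then the spread $\sigma_1-\sigma_k$ enters the rate.

\subsection{Our Contributions}

We propose \LC{}, in which one node holds a lower estimate of $M$ and corrects it with every product it receives.
Table~\ref{tab:compare} compares it with earlier methods.
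\begin{itemize}
\item
We prove convergence to any accuracy with no smallness condition on $\chi$ (Theorem~\ref{thm:main}).
The square-root rate holds for every $k$, with a single logarithm and no factor of $k$ or $\sigma_1-\sigma_k$.
The algorithm is given neither $\Delta$ nor $\epsilon$.
\item
We allow the local error to be multiplicative, as it is under uniform sampling.
Such an error is charged at the scale $\sigma_k$ instead of $\sigma_1$ (Corollary~\ref{col:sample}).
\item
We show that the round counts are optimal, for $\chi\le1/5$ and for $\chi\ge24$, in a class that contains \LP{} with every $p$ (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Rounds needed for accuracy $\epsilon$, at constant failure probability. Earlier results are restated in our notation. The methods of \cite{garber2017,chen2022} send one vector per round, and the others send a block.}
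\label{tab:compare}
\vspace{2mm}
\begin{tabular}{lll}
\toprule
Method & Restriction & Rounds\\
\midrule
Block Lanczos \cite{musco2015} & none & $\OM(\sqrt{\sigma_k/\Delta}\,\log(d/\epsilon))$\\
\LP{} \cite{li2021} & $\chi=\OM(\epsilon/\kappa)$ & $\OM(\frac{\sigma_k}{p\Delta}\log(d/\epsilon))$\\
Shift-and-invert \cite{garber2017} & $k=1$ & $(1+\sqrt\chi)\cdot\mathrm{polylog}$\\
Deflation \cite{chen2022} & $\chi$ small & $\OM(\log^2(1/\epsilon))$ per eigenvector\\
\midrule
\LC{} & $\chi\le1/5$ & $\OM(\log(1/\epsilon)/\log(1/\chi))$\\
\LC{} & $\chi>1/5$ & $\OM(\sqrt\chi\,\log(d/\epsilon))$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:alg} presents the algorithm.
Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:discuss} covers consequences and limitations.
The theorems are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.
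Appendix~\ref{app:related} reviews earlier work and the ideas taken from it.

\section{Preliminary}\label{sec:pre}

\paragraph{Notation.}
The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.
The column space, pseudo-inverse and least singular value of $X$ are $\RM(X)$, $X^\dagger$ and $s_{\min}(X)$.
For symmetric $X$, we write $\lambda_j(X)$ for the $j$-th largest eigenvalue and $X_+$ for the positive part.
The matrix $\topk(X)$ consists of $k$ leading orthonormal eigenvectors, with ties broken arbitrarily.
A scalar $c$ in a matrix expression stands for $cI$.

\paragraph{Distributed setting.}
Node $i$ stores a block $A_i$ of $s_i$ rows.
With $M_i=\frac1{s_i}A_i^\top A_i$ and $p_i=s_i/n$, we have $M=\sum_ip_iM_i$.
As in \cite{garber2017,chen2022}, node~1 also acts as the server.
A \emph{round} is one broadcast followed by one aggregation.
Arithmetic, including local eigendecomposition, is exact.

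\paragraph{Error measure.}
We assume $k<d$ and $\Delta>0$, and put $U=\topk(M)$.
For $Z\in\RB^{d\times k}$ with orthonormal columns, the error is
\[
\dist(Z,U)=\|ZZ^\top-UU^\top\|=\|(I-ZZ^\top)U\|,
\]
the sine of the largest principal angle.

\section{Algorithms}\label{sec:alg}

The algorithm uses the following information about the server's data.

\begin{assumption}[Local approximation]\label{ass}
The server knows numbers $\alpha\in[0,\frac13]$ and $\beta\ge0$, not both zero, such that
\[
-(\alpha M+\beta)\preceq M_1-M\preceq\alpha M+\beta .
\]
\end{assumption}

Such numbers always exist.
In terms of the parameter $\eta=\max_i\|M_i-M\|/\|M\|$ of \cite{li2021}, one may take $\alpha=0$ and any positive $\beta\ge\eta\sigma_1$.
The individual matrices $M_2,\dots,M_m$ need not be close to $M$.

\begin{algorithm}[t]
\caption{\LC{}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} rank $k$, parameters $\alpha,\beta$, failure probability $\varphi\in(0,1)$, number of rounds $T$.
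\STATE \textbf{Initialization:} $B_0=(M_1-\beta)/(1+\alpha)$ and $\VM_0=\{0\}$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE \textbf{Query:} if $t$ is odd, let $X=\topk(B_{t-1})$; otherwise let $X$ be the next block in \eqref{eq:explore}.
\STATE \textbf{Broadcast:} send any $\widetilde X\in\RB^{d\times k}$ such that $\VM_t=\VM_{t-1}+\RM(\widetilde X)$ contains $\RM(X)$ and has dimension $\min\{d,kt\}$.
\STATE \textbf{Aggregation:} node $i$ returns $M_i\widetilde X$, and the server forms $Y=\sum_ip_iM_i\widetilde X-B_{t-1}\widetilde X$.
\STATE \textbf{Correction:} $B_t=B_{t-1}+Y(\widetilde X^\top Y)^\dagger Y^\top$.
\ENDFOR
\STATE \textbf{Output:} $Z_T=\topk(B_T)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Correction.}
Algorithm~\ref{alg} starts from a matrix $B_0\preceq M$.
Each round adds a Nystr\"om approximation of the remaining error $M-B_{t-1}$.
The matrices $B_t$ increase, stay below $M$, and agree with $M$ on every block queried so far (Lemma~\ref{lem:basic}).
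In particular, the server knows $MX$ after querying $X$.
The broadcast step merely replaces redundant columns of $X$ by new directions.

\paragraph{Refinement.}
Odd rounds query the leading eigenvectors of the corrected matrix.
These rounds drive the error to zero once $\lambda_k(B_t)$ has risen into the eigengap of $M$.

\paragraph{Exploration.}
Refinement alone can stall, because a leading eigenvector of $B_t$ may be an unwanted eigenvector of $M$.
Even rounds therefore push $\lambda_k(B_t)$ upward, in consecutive stages $\nu=1,2,\dots$.
Set
\[
\hat\delta=\frac{\alpha\lambda_k(M_1)+\beta}{1-\alpha},\qquad
h_\nu=\Big(\frac23\Big)^{\nu}\hat\delta,\qquad
q_\nu=\Big\lceil5\Big(\frac32\Big)^{\nu/2}\log\frac{2^{\nu+2}d}{\varphi}\Big\rceil .
\]
When stage $\nu$ begins, the server takes its current matrix $B$ and fixes $\theta=\lambda_k(B)$ and $P=h_\nu+(\theta-B)_+$ for the whole stage.
It also draws a fresh standard Gaussian $\Omega\in\RB^{d\times k}$.
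The $q_\nu+1$ even rounds of the stage query
\begin{equation}\label{eq:explore}
X_0=P^{-1/2}\Omega,\qquad X_{j+1}=P^{-1}(M-\theta-h_\nu)X_j\quad(0\le j<q_\nu).
\end{equation}

\begin{remark}
Querying eigenvectors of an approximate matrix that is exact on past queries is the idea of the SPAM eigensolver \cite{shepard2001,brandts2011}.
The correction formula is the block symmetric rank-one update; see \cite{liu2023}.
Our contribution is the combination with exploration and the convergence analysis.
\end{remark}

\section{Convergence Analysis}\label{sec:theory}

One number governs the rate.

\begin{defi}[Error-to-gap ratio]
Under Assumption~\ref{ass}, let $\delta=\alpha\sigma_k+\beta$ and $\chi=\delta/\Delta$.
\end{defi}

\begin{theorem}[Convergence for \LC{}]\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] If $\chi\le1/5$, then for every $T\ge0$ and every outcome of the random draws,
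\[
\dist(Z_T,U)\le(3\chi)^{1+\lceil T/2\rceil}.
\]
\item[(ii)] If $\chi>1/5$, then with probability at least $1-\varphi$ we have $\dist(Z_T,U)\le\epsilon$ for all $\epsilon\in(0,1)$ and all
\[
T\ge C_0\sqrt\chi\,\log\frac{d}{\epsilon\varphi},
\]
where $C_0$ is a universal constant.
\end{enumerate}
In both cases the output is exact once $T\ge\lceil d/k\rceil$.
\end{theorem}

To compare with Theorem~1 of \cite{li2021}, take $\alpha=0$ and $\beta=\eta\sigma_1$, so that $\chi=\eta\sigma_1/\Delta$.
Their conditions on $\eta$ and on the residual errors along the trajectory are no longer needed.
Where those conditions hold with $p\ge2$, part (i) reaches their accuracy in $\OM(1)$ rounds.
In general, the similarity of the data now affects only the speed, and every accuracy is attainable.

Why does refinement accelerate without a momentum term?
The proof tracks two errors: how far the leading eigenvalues of $B_t$ lag behind those of $M$, and how large $M-B_t$ is on $\RM(U)$.
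Roughly, the first error is at most $\sqrt\chi$ times the geometric mean of the two decreases in one step.
The new value of the second error is at most the old value of the first.
So their sum contracts at the rate $1/\sqrt\chi$.
Lemma~\ref{lem:potential} makes this precise through determinants, which handle all $k$ eigenvalues together however widely they are spread.

We next ask whether more local work could save more rounds.

\begin{defi}[Local-iteration algorithm]
In a local-iteration algorithm of width $r$, the server knows $M_1$.
In each round it broadcasts $r$ vectors, chosen adaptively and possibly at random.
For each broadcast vector $x$, it learns $M_i^jx$ for every node $i$ and every $j\ge1$.
Its output is an arbitrary function of what it has seen and of its random seed.
\end{defi}

This class contains \LC{} and block Lanczos.
It also contains \LP{} with any schedule for $p$, with or without Procrustes alignment or sign-fixing.

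\begin{theorem}[Lower bound]\label{thm:lower}
Let $\delta,\Delta>0$, $\chi=\delta/\Delta$, $\epsilon\in(0,\frac12]$, $r\ge k$ and $d\ge(256\,r(T+2)^3)^2$.
Consider inputs with three equally weighted nodes, $\sigma_k-\sigma_{k+1}\ge\Delta$ and $\max_i\|M_i-M\|\le\delta$.
Suppose that a $T$-round local-iteration algorithm of width $r$ attains $\dist(Z,U)\le\epsilon$ with probability at least $\frac12$ on each such input.
Then
\[
T+2\ge\frac{\log(1/\epsilon)}{\log(30+30/\chi)},
\qquad\text{and, if $\chi\ge24$,}\qquad
T+2\ge\frac{\sqrt\chi}{20}\log\frac d\epsilon .
\]
\end{theorem}

Thus, for $\chi\le1/5$ and for $\chi\ge24$, Theorem~\ref{thm:main} is tight up to a constant factor and an additive constant, once $d$ exceeds a fixed polynomial in $k$ and the round count.
This remains so if all nodes are similar and the messages are polynomially wider.
For intermediate $\chi$, the bounds also differ by an additive $\OM(\log d)$.

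\section{Discussion}\label{sec:discuss}

\paragraph{Uniform sampling.}
A random partition gives a multiplicative approximation, which the parameter $\alpha$ captures.

\begin{col}\label{col:sample}
Let $A_1$ consist of $s$ rows of $A$, drawn uniformly without replacement.
Fix $\zeta\in(0,\sigma_k]$ and $\mu\ge1+\max_ja_j^\top(M+\zeta)^{-1}a_j$.
Suppose that $\alpha:=\sqrt{3\mu\log(2d/\varphi)/s}\le\frac13$, and set $\beta=\alpha\zeta$.
With probability at least $1-2\varphi$, \LC{} reaches accuracy $\epsilon$ within
\[
\OM\bigg(\Big(1+\sqrt{\frac{\sigma_k}{\Delta}}\,\Big(\frac{\mu\log(2d/\varphi)}{s}\Big)^{1/4}\Big)\log\frac d{\epsilon\varphi}\bigg)
\quad\text{rounds.}
\]
\end{col}
\begin{proof}
We use the following consequence of the matrix Chernoff bound \cite[Theorem 2.2]{tropp2011}.
Take a finite family of $d\times d$ positive semidefinite matrices with mean $I$ and norms at most $\mu$.
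For $\alpha<1$, the average of $s$ of them, sampled without replacement, is within $\alpha$ of $I$ except with probability $2d\,e^{-\alpha^2s/(3\mu)}$.
Applying this to $(M+\zeta)^{-1/2}(a_ja_j^\top+\zeta)(M+\zeta)^{-1/2}$ gives Assumption~\ref{ass} with $\chi\le2\alpha\sigma_k/\Delta$.
Now use Theorem~\ref{thm:main}.
\end{proof}

The gap-dependent term is that of block Lanczos multiplied by $\sqrt\alpha$, however large $\sigma_1/\sigma_k$ is.

\paragraph{Local computation.}
A worker performs one product $M_i\widetilde X$ per round, as in distributed power iteration.
The server does more.
A direct implementation uses $\OM(d^2)$ memory and at most one $d\times d$ eigendecomposition per round.
We do not analyze inexact local eigensolvers or rounding errors, and we report no experiments.

\paragraph{Further extensions.}
Chen et al.~\cite{chen2022} also give a gap-free guarantee relative to an enlarged eigenspace, which Theorem~\ref{thm:main} does not cover.
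Theorem~\ref{thm:lower} does not cover protocols whose messages are arbitrary functions of the local data.

\section{Conclusion}

Correcting one local matrix with the products already communicated removes the accuracy restriction in the theory of \LP{}.
It gives the square-root dependence on the error-to-gap ratio for every rank, with no loss in $k$ or in logarithmic factors.
In the ranges covered by Theorem~\ref{thm:lower}, no amount of local iteration improves the order of the round count.

\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Proof for the Upper Bound}\label{app:upper}

\subsection{Proof Technique and Useful Lemmas}

Call a symmetric matrix $B$ a \emph{model} if $B_0\preceq B\preceq M$.
For models $B$ and $B'$, we write $D=M-B$ and $D'=M-B'$.
Eigenvalues are measured from $\sigma_{k+1}$, through the diagonal matrix
\[
\Sigma=U^\top(M-\sigma_{k+1})U .
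\]
Note that $\Sigma\succeq\Delta$ and $M-\sigma_{k+1}\preceq U\Sigma U^\top$.
We first record the properties of models and relate the subspace error to $U^\top DU$.

\begin{lem}[Models]\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] $B_0$ is a model, and $\delta\le\hat\delta\le2\delta$. Every model satisfies
\begin{equation}\label{eq:D}
0\preceq D\preceq2(\alpha M+\beta)\qquad\text{and}\qquad D\preceq3(\alpha B+\beta).
\end{equation}
\item[(b)] $B_0\preceq B_1\preceq\dots\preceq M$, and $M-B_t$ vanishes on $\VM_t$.
\item[(c)] If $0\preceq H'\preceq H$ and $H'Z=0$, then $H'\preceq H-HZ(Z^\top HZ)^\dagger Z^\top H$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Assumption~\ref{ass} gives $0\preceq(1+\alpha)(M-B_0)\preceq2(\alpha M+\beta)$.
Hence every model has $(1+\alpha)D\preceq2(\alpha M+\beta)$.
Substituting $M=B+D$ gives $(1-\alpha)D\preceq2(\alpha B+\beta)$, and \eqref{eq:D} follows from $\alpha\le\frac13$.
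The assumption also gives $|\lambda_k(M_1)-\sigma_k|\le\delta$.
So $(1-\alpha)\delta\le\alpha\lambda_k(M_1)+\beta\le(1+\alpha)\delta$, which bounds $\hat\delta$.

(b) Let $D=M-B_{t-1}\succeq0$, and let $\Pi$ be the orthogonal projector onto $\RM(D^{1/2}\widetilde X)$.
Then $M-B_t=D^{1/2}(I-\Pi)D^{1/2}$.
This matrix lies between $0$ and $D$, and it annihilates both $\widetilde X$ and the kernel of $D$.
The claim follows by induction.

(c) For all $x,y$, we have $x^\top H'x=(x-Zy)^\top H'(x-Zy)\le(x-Zy)^\top H(x-Zy)$.
Minimize over $y$.
\end{proof}

\begin{lem}[Subspace error]\label{lem:dist}
If a model $B$ satisfies $U^\top DU\preceq\omega\Sigma$, then $\dist(\topk(B),U)^2\le3\chi\omega$.
The hypothesis always holds with $\omega=2\chi$.
\end{lem}
\begin{proof}
Let $Z_\perp$ hold the other $d-k$ eigenvectors of $B$, and put $\Lambda=Z_\perp^\top(B-\sigma_{k+1})Z_\perp$.
Since $B\preceq M$, we have $\Lambda\preceq0$.
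Then \eqref{eq:D} gives $\|D^{1/2}Z_\perp\|^2\le3\delta$.

The error is the norm of $Y=Z_\perp^\top U$, which solves $Y\Sigma-\Lambda Y=Z_\perp^\top DU$.
Therefore
\[
Y=\int_0^\infty e^{z\Lambda}Z_\perp^\top DU\,e^{-z\Sigma}\,dz .
\]
For a unit vector $x$, the Cauchy--Schwarz inequality with weight $e^{-z\Delta}$ yields
\[
\|Yx\|\le\sqrt{3\delta\omega}\int_0^\infty\|\Sigma^{1/2}e^{-z\Sigma}x\|\,dz
\le\sqrt{\frac{3\delta\omega}{\Delta}}\Big(\sum_j\frac{\Sigma_{jj}x_j^2}{2\Sigma_{jj}-\Delta}\Big)^{1/2}\le\sqrt{3\chi\omega}.
\]
Finally, \eqref{eq:D} and $I\preceq\Sigma/\Delta$ give $U^\top DU\preceq2(\alpha\Sigma+\alpha\sigma_{k+1}+\beta)\preceq2\chi\Sigma$.
\end{proof}

\subsection{The Refinement Rounds}

In this subsection $\chi>1/5$.
Put $g=\Delta/2$, and let $J$ be the least integer with $\tau:=(2^J-1)g\ge3\delta$.
Then $\tau\ge g$ and $2^J\le2+12\chi\le22\chi$.
By \eqref{eq:D}, every model satisfies
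\begin{equation}\label{eq:H}
D\preceq H:=U\Sigma U^\top+\tau .
\end{equation}

Call a model \emph{separated} if $\lambda_k(B)\ge\sigma_{k+1}+g$.
For such a model, let $Z=\topk(B)$ and $\Theta=Z^\top(B-\sigma_{k+1})Z$.
The matrix $\Theta$ is diagonal, and $\Theta\succeq g$.
With the increasing function $f(x)=\log\frac{x}{x+\tau}$, define
\[
\EM(B)=\tr f(\Sigma)-\tr f(\Theta),\qquad
\AM(B)=\tr\big((\Sigma+\tau)^{-1}U^\top DU\big),\qquad
\Phi=\EM+\AM .
\]
Both terms are nonnegative, and neither increases when $B$ increases in the semidefinite order.

We have $\EM(B)\le-kf(g)=kJ\log2$, and $\AM(B)\le k$ by \eqref{eq:H}.
Also, $U^\top DU\preceq\AM(B)(\Sigma+\tau)\preceq2^J\AM(B)\Sigma$.
Together with Lemma~\ref{lem:dist}, these give
\begin{equation}\label{eq:Phi}
\Phi(B)\le22k\chi,\qquad\dist(Z,U)^2\le66\chi^2\,\Phi(B).
\end{equation}

\begin{lem}[Accelerated contraction]\label{lem:potential}
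Let $B$ be a separated model and $Z=\topk(B)$.
If $B'\succeq B$ is a model with $D'Z=0$, then
\[
\Phi(B')\le\Big(1+\frac1{24\sqrt\chi}\Big)^{-1}\Phi(B).
\]
\end{lem}
\begin{proof}
Put $C=U^\top Z$ and $G=Z^\top DZ$. Then
\begin{equation}\label{eq:order}
0\prec\Theta\preceq\Theta+G=Z^\top(M-\sigma_{k+1})Z\preceq C^\top\Sigma C .
\end{equation}
So $C$ is invertible, and $K=\Theta^{1/2}C^{-1}\Sigma^{-1/2}$ has $\|K\|\le1$.

\paragraph{First step: Bound $\AM(B')$ by $\EM(B)$.}
Apply Lemma~\ref{lem:basic}(c) to $D'\preceq H$, using $HU=U(\Sigma+\tau)$.
This gives $\AM(B')\le\tr(I-S)$, where
\[
S=(\Sigma+\tau)^{1/2}C\,(C^\top\Sigma C+\tau)^{-1}C^\top(\Sigma+\tau)^{1/2}\succ0 .
\]
Now use $1-x\le-\log x$, the identity $(\det C)^2=\det(C^\top\Sigma C)/\det\Sigma$, and \eqref{eq:order}:
\begin{equation}\label{eq:step1}
\AM(B')\le-\log\det S=\tr f(\Sigma)-\tr f(C^\top\Sigma C)\le\EM(B).
\end{equation}

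\paragraph{Second step: Bound the decrease from below.}
Let $L=DZ(G^\dagger)^{1/2}$.
Since $Gx=0$ implies $DZx=0$, we have $LG^{1/2}=DZ$.
Define the $k\times k$ matrices
\[
\Psi=\tfrac12\big(\Theta^{-1}-(\Theta+\tau)^{-1}\big),\qquad
E=(\Sigma+\tau)^{-1/2}U^\top L,\qquad F=G^{1/2}\Psi^{1/2}.
\]
Lemma~\ref{lem:basic}(c) gives $D'\preceq D-LL^\top$, so $\AM(B)-\AM(B')\ge\|E\|_F^2$.

Next, \eqref{eq:D} gives $G\preceq3\alpha\Theta+3\delta\preceq\Theta+\tau$.
Hence $N:=I+G^{1/2}(\Theta+\tau)^{-1}G^{1/2}\preceq2I$.
Since $Z^\top(B'-\sigma_{k+1})Z=\Theta+G$, Cauchy interlacing gives
\begin{align*}
\EM(B)-\EM(B')&\ge\tr f(\Theta+G)-\tr f(\Theta)=\log\det(N+2FF^\top)-\log\det N\\
&=\log\det(I+2F^\top N^{-1}F)\ge\log\det(I+F^\top F).
\end{align*}
Adding the two estimates,
\begin{equation}\label{eq:step2}
\Phi(B)-\Phi(B')\ge\|E\|_F^2+\log\det(I+F^\top F).
\end{equation}

\paragraph{Third step: Bound $\EM(B)$ by the decrease.}
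Let $z_j=(2^j-1)g$, so that $z_0=0$ and $z_J=\tau$.
By telescoping, $\EM(B)=\sum_{j=0}^{J-1}\EM_j$, where
\[
\EM_j=\log\frac{\det(\Sigma+z_j)\det(\Theta+z_{j+1})}{\det(\Sigma+z_{j+1})\det(\Theta+z_j)} .
\]
Fix $j$, and write $z=z_j$ and $z'=z_{j+1}$, so that $z'-z=g+z$.
The columns of $U$ and $Z$ are eigenvectors of $M$ and $B$ respectively, so
\[
\Sigma C-C\Theta=U^\top DZ=(\Sigma+\tau)^{1/2}EF\Psi^{-1/2}.
\]
Expanding both sides shows that
\[
(\Sigma+z)C(\Theta+z')=(\Sigma+z')C(\Theta+z)+(z'-z)(\Sigma C-C\Theta).
\]
Multiply on the left by the inverse of $(\Sigma+z')C(\Theta+z)$, conjugate by $\Psi^{-1/2}$, and take determinants.
The result is $\exp(\EM_j)=\det(I+WEF)$, where
\begin{align*}
W&=(g+z)\,\Psi^{-1/2}(\Theta+z)^{-1}C^{-1}(\Sigma+z')^{-1}(\Sigma+\tau)^{1/2}\\
&=\sqrt{2/\tau}\,(g+z)\,\big[(\Theta+\tau)^{1/2}(\Theta+z)^{-1}\big]\,K\,\big[\Sigma^{1/2}(\Sigma+\tau)^{1/2}(\Sigma+z')^{-1}\big].
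\end{align*}
For $x\ge g$ and $0\le z,z'\le\tau$, we have
\[
\frac{\sqrt{x+\tau}}{x+z}\le\frac{\sqrt{g+\tau}}{g+z},\qquad
\frac{\sqrt{x(x+\tau)}}{x+z'}\le\sqrt{\frac{g+\tau}{g+z'}}=2^{(J-j-1)/2}.
\]
Since $g\le\tau$, it follows that $\|W\|\le c_j:=2\cdot2^{(J-j-1)/2}$.

The Cauchy--Binet formula and the Cauchy--Schwarz inequality give $\det(XY^\top)^2\le\det(XX^\top)\det(YY^\top)$ for $X,Y\in\RB^{k\times2k}$.
Take $X=[\,I,\ c_j^{-1/2}WE\,]$ and $Y=[\,I,\ c_j^{1/2}F^\top]$. Then
\begin{align*}
2\EM_j&\le\log\det(I+c_j^{-1}WEE^\top W^\top)+\log\det(I+c_jF^\top F)\\
&\le c_j\big(\|E\|_F^2+\log\det(I+F^\top F)\big).
\end{align*}
The last line uses $\log(1+x)\le x$, and $\log(1+cx)\le c\log(1+x)$ for $c\ge1$ and $x\ge0$.
Moreover, $\sum_jc_j/2\le2^{J/2}/(\sqrt2-1)\le12\sqrt\chi$.
So \eqref{eq:step2} yields
\begin{equation}\label{eq:step3}
\EM(B)\le12\sqrt\chi\,\big(\Phi(B)-\Phi(B')\big).
\end{equation}

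\paragraph{Fourth step: Combine.}
By \eqref{eq:step1} and $\EM(B')\le\EM(B)$, we have $\Phi(B')\le2\EM(B)$.
By \eqref{eq:step3}, this is at most $24\sqrt\chi\,(\Phi(B)-\Phi(B'))$.
Rearranging proves the lemma.
\end{proof}

\subsection{The Exploration Rounds}

\begin{lem}[One stage]\label{lem:stage}
Condition on the history before stage $\nu$.
Suppose that the current model $B$ has $\theta=\lambda_k(B)\le\sigma_k-2h_\nu$.
With probability at least $1-2^{-\nu}\varphi$, the model $B'$ at the end of the stage has $\lambda_k(B')\ge\theta+h_\nu$.
\end{lem}
\begin{proof}
Write $h=h_\nu$, $q=q_\nu$ and $\rho=\frac14(\frac23)^\nu$.
Then $\rho\le\frac14$ and $\rho\delta\le h/4$.
Let
\[
S=P^{-1/2}(M-\theta-h)P^{-1/2},
\]
so that the stage queries $X_j=P^{-1/2}S^j\Omega$ for $0\le j\le q$.

\paragraph{First step: The spectrum of $S$.}
Since $M-\theta-h\succeq B-\theta-h\succeq-P$, we have $S\succeq-I$.
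We claim that $\lambda_k(S)\ge\rho$.

Let $\Pi$ project onto the eigenvectors of $B$ with eigenvalue below $\theta$.
Put $\xi=1-(1+\rho)^{-1/2}\le\rho/2$ and $R=I-\xi\Pi$.
By \eqref{eq:D}, $\Pi D\Pi\preceq3\delta$.
Since $\Pi D+D\Pi\preceq D+\Pi D\Pi$, we get $RDR\succeq(1-\xi)D-3\xi\delta$.
Now
\[
M-\theta-h-\rho P=D+(B-\theta)_+-(1+\rho)(\theta-B)_+-(1+\rho)h .
\]
Congruence by $R$ fixes the second term and removes the factor $1+\rho$ from the third.
Using \eqref{eq:D} again,
\begin{align*}
R(M-\theta-h-\rho P)R&\succeq RDR+B-\theta-(1+\rho)h\\
&\succeq M-2\xi(\alpha M+\beta)-3\xi\delta-\theta-(1+\rho)h .
\end{align*}
The $k$-th eigenvalue of the last matrix is
\[
\sigma_k-\theta-5\xi\delta-(1+\rho)h\ge2h-\tfrac58h-\tfrac54h>0 .
\]
By Sylvester's law of inertia, $S-\rho$ has at least $k$ positive eigenvalues, as claimed.

\paragraph{Second step: The random start.}
Let $V=\topk(S)$ and $\varphi'=2^{-\nu-1}\varphi$.
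The matrix $V^\top\Omega$ is a $k\times k$ standard Gaussian.
Its least singular value is at least $k^{-1/2}$ times the least distance from one column to the span of the others.
Each such distance is distributed as the absolute value of a standard normal.
So $s_{\min}(V^\top\Omega)\ge\varphi'k^{-3/2}$ except with probability $\varphi'$.
By Markov's inequality, $\|\Omega\|^2\le dk/\varphi'$ except with probability $\varphi'$.
Hence, with probability at least $1-2^{-\nu}\varphi$,
\begin{equation}\label{eq:start}
\|\Omega\|^2\le\frac{d^5}{(\varphi')^3}\,s_{\min}(V^\top\Omega)^2 .
\end{equation}

\paragraph{Third step: A subspace above the threshold.}
Let $\pi(x)$ be the degree-$q$ Chebyshev polynomial evaluated at $1+2x$.
Then $|\pi|\le1$ on $[-1,0]$, and $\pi(x)\ge\frac12(1+2\sqrt\rho)^q\ge\frac12e^{q\sqrt\rho}$ for $x\ge\rho$.
For $X=P^{-1/2}\pi(S)\Omega$, the first step gives
\[
X^\top(M-\theta-h)X=\Omega^\top S\,\pi(S)^2\,\Omega\succeq\frac\rho4e^{2q\sqrt\rho}\,s_{\min}(V^\top\Omega)^2-\|\Omega\|^2 .
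\]
By the choice of $q$,
\[
\frac\rho4e^{2q\sqrt\rho}\ge\frac1{16}\Big(\frac23\Big)^\nu\Big(\frac{2^{\nu+2}d}\varphi\Big)^5>\frac{d^5}{(\varphi')^3}.
\]
So $X^\top(M-\theta-h)X\succ0$ on the event \eqref{eq:start}.
The matrix $X$ is a linear combination of the queried blocks, so $B'X=MX$.
The Courant--Fischer theorem now gives $\lambda_k(B')>\theta+h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
If $T\ge\lceil d/k\rceil$, then $\VM_T=\RB^d$, and $B_T=M$ by Lemma~\ref{lem:basic}(b).
The rest of the proof has three steps.

\paragraph{First step: The case $\chi\le1/5$.}
By Lemma~\ref{lem:dist}, every model has subspace error at most $\sqrt6\chi\le3\chi$.
Let $Z$ be the query of an odd round, let $\psi$ be its largest principal angle with $U$, and put $C=U^\top Z$.
Then $\sin\psi\le\sqrt6/5$, so $\cos\psi\ge\sqrt{19}/5$.

The matrix $U-ZC^{-1}$ has norm $\tan\psi$, and its columns are orthogonal to $\RM(U)$.
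Every model $B'$ from this round onward has $D'Z=0$.
By \eqref{eq:D},
\[
U^\top D'U=(U-ZC^{-1})^\top D'(U-ZC^{-1})\preceq2\delta\tan^2\psi\preceq(2\chi\tan^2\psi)\,\Sigma .
\]
Lemma~\ref{lem:dist} gives $\dist(\topk(B'),U)\le\sqrt6\,\chi\tan\psi\le3\chi\dist(Z,U)$.
Induction over the $\lceil T/2\rceil$ odd rounds proves (i).

\paragraph{Second step: Reach a separated model.}
Now let $\chi>1/5$.
With probability at least $1-\varphi$, no stage fails in the sense of Lemma~\ref{lem:stage}.
We work on this event.

We claim that $\sigma_k-\lambda_k(B)\le3h_\nu$ when stage $\nu$ begins.
For $\nu=1$, \eqref{eq:D} gives $\sigma_k-\lambda_k(B)\le2\delta\le3h_1$.
If this difference is below $2h_\nu$ when stage $\nu$ begins, it stays so.
Otherwise Lemma~\ref{lem:stage} reduces it by at least $h_\nu$.
In both cases it ends the stage at most $2h_\nu=3h_{\nu+1}$, which proves the claim.

Let $\nu_*$ be the least integer with $(3/2)^{\nu_*}\ge8\chi$.
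Then $2h_{\nu_*}\le\Delta/2$ and $(3/2)^{\nu_*}\le12\chi$.
So $B_t$ is separated for all $t\ge T_0$, where summing a geometric series gives
\[
T_0=2\sum_{\nu\le\nu_*}(q_\nu+1)=\OM\Big(\sqrt\chi\,\log\frac{d(1+\chi)}\varphi\Big).
\]

\paragraph{Third step: Contract the potential.}
For each even $t\ge T_0$, Lemma~\ref{lem:potential} applies to $B=B_t$ and $B'=B_{t+2}$.
By \eqref{eq:Phi} and the monotonicity of $\Phi$, for all $T\ge T_0+2j$,
\[
\dist(Z_T,U)^2\le1452\,k\chi^3\Big(1+\frac1{24\sqrt\chi}\Big)^{-j}.
\]
Thus $\OM\big(\sqrt\chi\log\frac{d(1+\chi)}{\epsilon\varphi}\big)$ rounds suffice.
If $\chi\le d^2$, this is the bound in (ii).
If $\chi>d^2$, the bound in (ii) exceeds $d$ for $C_0\ge2$, and the output is exact.
\end{proof}

\section{Proof for the Lower Bound}\label{app:lower}

\subsection{The Hard Instances}

Every positive semidefinite matrix is the covariance of $d$ suitable rows, so it suffices to specify $M_1,M_2,M_3$.
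Put $\ell=T+2$, $N=r(T+1)$ and $w=\lfloor(d-k+1)/\ell\rfloor$.
The assumption on $d$ gives $w\ge d/(2\ell)$, and hence
\begin{equation}\label{eq:w}
\frac w{\ell N}\ge\frac d{2r\ell^3}\ge128\sqrt d .
\end{equation}

For $\gamma\in(0,1)$, define vectors in $\RB^\ell$ by $v_0=e_1$ and $v_j=(e_{j+1}-\gamma e_j)/\sqrt{1+\gamma^2}$ for $1\le j<\ell$.
Let
\[
\Pi_2=\sum_{j\text{ odd}}v_jv_j^\top,\qquad\Pi_3=\sum_{j\text{ even}}v_jv_j^\top .
\]
Both are orthogonal projectors.
Both are block diagonal, with blocks of at most two consecutive coordinates.
Also,
\begin{equation}\label{eq:chain}
x^\top(\Pi_2+\Pi_3)x\ge\frac12\Big(x_1^2+\sum_{j<\ell}(x_{j+1}-\gamma x_j)^2\Big)\ge\frac{(1-\gamma)^2}2\|x\|^2 .
\end{equation}

We call $\RB^\ell\otimes\RB^w$ the \emph{hidden block} and view its elements as $\ell\times w$ matrices.
Let $b=e_1\otimes e_1$, and define the projectors
\[
Q_1=0,\qquad Q_2=\Pi_2\otimes I,\qquad Q_3=\Pi_3\otimes I-bb^\top .
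\]
For $\vartheta\in\{0,1\}$, put
\[
M_i^\circ=(\delta+\Delta)(I+\vartheta bb^\top)-\delta Q_i,\qquad M^\circ=\tfrac13(M_1^\circ+M_2^\circ+M_3^\circ).
\]
These matrices are positive semidefinite.
They satisfy $\|M_i^\circ-M^\circ\|\le\delta$, because $0\preceq Q_i\preceq I$.

On the hidden block, let $M_i=OM_i^\circ O^\top$, where $O$ is a uniformly random orthogonal matrix.
Let every $M_i$ equal $3(\delta+\Delta)I$ on $k-1$ further coordinates, and zero on the remaining ones.
In both uses below we check that $\lambda_1(M^\circ)-\lambda_2(M^\circ)\ge\Delta$.
The input is then admissible.
If $u$ denotes the unit leading eigenvector of $M^\circ$, then $Ou\in\RM(U)$.

The next lemma adapts the block Krylov reduction of \cite{chewi2024} to several local matrices.

\begin{lem}[Reduction to Krylov spaces]\label{lem:reduce}
The run of the algorithm can be coupled with independent standard Gaussian elements $\Omega_1,\dots,\Omega_N$ of the hidden block so that the following holds.
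Define
\[
\KM_0=\spn\{\vartheta b,\Omega_1,\dots,\Omega_N\},\qquad
\KM_{t+1}=\spn\{(M_i^\circ)^jx:\ x\in\KM_t,\ 1\le i\le3,\ j\ge0\}.
\]
Then $\dist(Z,U)\ge\min_{x\in\KM_T}\|u-x\|$.
\end{lem}
\begin{proof}
Condition on the algorithm's random seed.
Components outside the hidden block carry no information about $O$, so we ignore them.

We reveal $O$ gradually, on a growing subspace $\HM$.
Given all that has been revealed, $O$ is uniform among the orthogonal maps with the revealed restriction to $\HM$.
Initially $\HM=\spn\{\vartheta b\}$, and this restriction determines $M_1$.

Process the broadcast vectors of a round one at a time, assigning a fresh Gaussian $\Omega_j$ to each.
Suppose that a broadcast vector $x$ is not in $O\HM$.
The preimage under $O$ of its normalized component orthogonal to $O\HM$ is uniform on the unit sphere of $\HM^\perp$.
We generate this preimage as the normalized projection of $\Omega_j$ onto $\HM^\perp$, and add it to $\HM$.
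Afterwards $O^\top x\in\HM$.

When the round's broadcasts have been processed, add all vectors $(M_i^\circ)^jO^\top x$ to $\HM$ and reveal their images under $O$.
These images are the replies.
By induction, $\HM\subseteq\KM_t$ after round $t$.

Finally, process the $k\le r$ columns of $Z$ like broadcast vectors.
Their hidden components then lie in $O\KM_T$.
Since $\dist(Z,U)$ is at least the distance from $Ou$ to $\RM(Z)$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Stack $\Omega_1,\dots,\Omega_N$ into a Gaussian matrix $\Gamma\in\RB^{\ell N\times w}$.
In each step we bound the distance from $u$ to $\KM_T$ on an event of probability at least $\frac34$.
That event must intersect the event that the algorithm succeeds, on which the distance is at most $\epsilon$.

\paragraph{First step: The bound for all $\chi$.}
Take $\vartheta=1$ and $\gamma=\frac12$.
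Since $M^\circ\preceq(\delta+\Delta)(I+bb^\top)$, we have $\lambda_2(M^\circ)\le\delta+\Delta$ and $\lambda_1(M^\circ)\le2(\delta+\Delta)$.
Also $\lambda_1(M^\circ)\ge b^\top M^\circ b\ge\delta+2\Delta$, so the gap is at least $\Delta$.

The subspace $\RB^\ell\otimes e_1$ is invariant under $M^\circ$, and $M^\circ\preceq\delta+\Delta$ on its complement.
Hence $u=y\otimes e_1$ for a unit vector $y$.
On this subspace $M^\circ$ is tridiagonal, with nonnegative diagonal and off-diagonal entries $2\delta/15$.
By the Perron--Frobenius theorem we may take $y>0$.
Then $2(\delta+\Delta)y_{j+1}\ge\frac{2\delta}{15}y_j$.
Some entry of $y$ is at least $\ell^{-1/2}$, so
\[
y_\ell\ge\ell^{-1/2}(15+15/\chi)^{-\ell}.
\]

Let $\FM\subseteq\RB^w$ be the row space of $\Gamma$.
For $t\le T$, we claim that
\[
\KM_t\subseteq\RB^\ell\otimes\FM+\spn\{e_1,\dots,e_{t+1}\}\otimes e_1 .
\]
This holds for $t=0$.
For each $i$, the block structure makes the space on the right invariant under $M_i^\circ$, either as written or with $t+2$ in place of $t+1$.
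The claim follows by induction.

In particular, the last row of every element of $\KM_T$ lies in $\FM$.
The squared norm of the projection of $e_1\in\RB^w$ onto $\FM$ has mean $\ell N/w$.
By Markov's inequality and \eqref{eq:w}, it is at most $\frac34$ with probability at least $\frac34$.
Comparing last rows gives
\[
\epsilon\ge y_\ell/2\ge(30+30/\chi)^{-\ell},
\]
which is the first bound.

\paragraph{Second step: The bound for $\chi\ge24$.}
Take $\vartheta=0$ and $\gamma=1-\sqrt{6/\chi}\ge\frac12$.
Let $y\in\RB^\ell$ be the positive unit vector with $y_j\propto\gamma^j$, so that $y_\ell\ge\gamma^\ell/\sqrt\ell$.
We have $\Pi_2y=0$ and $\Pi_3y=y_1e_1$.
Hence $Q_2$ and $Q_3$ both annihilate $y\otimes e_1$.
By \eqref{eq:chain} and rank-one interlacing, the second smallest eigenvalue of $Q_2+Q_3$ is at least $(1-\gamma)^2/2$.
So $u=y\otimes e_1$, and the gap is at least $\delta(1-\gamma)^2/6=\Delta$.

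Since $Q_2$ and $Q_3$ are projectors, $\KM_{t+1}=\KM_t+Q_2\KM_t+Q_3\KM_t$.
Thus every $x\in\KM_T$ has the form
\[
x=\sum_{j=1}^N\pi_j(Q_2,Q_3)\,\Omega_j,
\]
where the $\pi_j$ are noncommutative polynomials of degree at most $T$.
Let $c_j$ be the constant term of $\pi_j$, let $c=(c_1,\dots,c_N)$, and put $P_j=\pi_j(\Pi_2,\Pi_3)$.
Then $\langle u,x\rangle=\sum_jc_j\langle u,\Omega_j\rangle$.

A nonempty word of length at most $T$ in $\Pi_2,\Pi_3$ maps $y$ into $\spn\{e_1,\dots,e_T\}$.
Therefore $(P_jy)_\ell=c_jy_\ell$, and $\|P_j\|_F\ge|c_j|y_\ell$.
Let $\Gamma'$ be $\Gamma$ without its first column.
The last $w-1$ columns of $x$ equal $[P_1,\dots,P_N]\,\Gamma'$, while those of $u$ vanish.
Hence
\[
\|x-\langle u,x\rangle u\|\ge s_{\min}(\Gamma')\,y_\ell\|c\|,\qquad
|\langle u,x\rangle|\le\|c\|\Big(\sum_j\langle u,\Omega_j\rangle^2\Big)^{1/2}.
\]

By Markov's inequality, the last sum is at most $8N$ with probability at least $\frac78$.
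An $n_1\times n_2$ standard Gaussian matrix with $n_1\le n_2$ has least singular value at least $\sqrt{n_2}-\sqrt{n_1}-z$, except with probability $e^{-z^2/2}$ \cite[Theorem II.13]{ds2001}.
Taking $z=3$ and using \eqref{eq:w} gives $s_{\min}(\Gamma')\ge\sqrt w/2$.
Both events hold together with probability above $\frac34$.
On them, the tangent of the angle between $u$ and any nonzero $x\in\KM_T$ is at least
\[
y_\ell\sqrt{\frac w{32N}}\ge\gamma^\ell\sqrt{\frac w{32\ell N}}\ge2\gamma^\ell d^{1/4}.
\]

If $u$ is within $\epsilon\le\frac12$ of $\KM_T$, this tangent is at most $2\epsilon$ for some $x$.
So $\gamma^\ell d^{1/4}\le\epsilon$.
Since $\log(1/\gamma)\le2(1-\gamma)\le5/\sqrt\chi$, we conclude that
\[
\ell\ge\frac{\sqrt\chi}5\log\frac{d^{1/4}}\epsilon\ge\frac{\sqrt\chi}{20}\log\frac d\epsilon .\qedhere
\]
\end{proof}

\section{Related Work}\label{app:related}

One family of distributed methods averages local eigenspaces once \cite{garber2017,fan2019,charisopoulos2021}.
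Their accuracy is limited by the local sample size.
\LP{} \cite{li2021} interpolates between one-shot averaging and power iteration.
With a fixed $p\ge2$ its error does not vanish in general, and its authors recover exact convergence by reducing $p$ to one.
Guo et al.~\cite{guo2021} sharpen the dependence on the condition number and add privacy and partial participation.
Their bound keeps an error term caused by the local updates.

A second family converges to the exact eigenspace.
Garber, Shamir and Srebro~\cite{garber2017} established the square-root rate for $k=1$, and theirs is the closest result to Theorem~\ref{thm:main}.
Huang and Pan~\cite{huang2020} prove linear convergence for $k=1$ by Riemannian optimization.
Chen et al.~\cite{chen2022} reach $k>1$ through the deflation scheme of Allen-Zhu and Li~\cite{lazysvd}.
Deflation with the solver of \cite{garber2017} would be expected to take $\widetilde\OM(k(1+\sqrt\chi))$ rounds of one vector each, for additive errors.
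Relative to that combination, Theorem~\ref{thm:main} saves a factor of $k$ in rounds, and the extra logarithms in both rounds and total communication.

Our algorithm draws on numerical linear algebra.
SPAM is due to Shepard et al.~\cite{shepard2001}.
Brandts and Reis da Silva~\cite{brandts2011} study it with initial approximations from below, and they also consider a Schur complement completion.
Liu, Chen and Luo~\cite{liu2023} use the order-preserving property of the block symmetric rank-one update for quasi-Newton methods.
Preconditioning an indefinite shifted matrix by a positive definite one is in the spirit of Vecharynski and Knyazev~\cite{vk2013}.
The Chebyshev argument in Lemma~\ref{lem:stage} is standard for block Krylov methods \cite{musco2015}.
That optimizing over past search directions can give acceleration goes back to conjugate gradients and to Nemirovski and Yudin~\cite{ny1983}.
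We are not aware of an earlier form of Lemma~\ref{lem:potential}.

For lower bounds, Simchowitz, El Alaoui and Recht~\cite{simchowitz2018} obtain the factor $\log d$ together with the square-root gap dependence, for plain matrix--vector queries.
Theorem~\ref{thm:lower} allows unlimited local iterations and tracks both the similarity and the accuracy.
Its construction splits a chain into odd and even links held by different nodes, a device used by Arjevani and Shamir~\cite{arjevani2015} for convex optimization.

\end{document}
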